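# Listening to the Few: A Sharp Tower Law for Worst-Agent Optimality in Massive Mixtures of Heterogeneous Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field theory lets the agents of a large ensemble ignore one another when they are alike, or when only their average cost matters. This fails when they are heterogeneous and the ensemble is judged by its worst agent. We determine how many agents must then share their private information.

We prove that every centralized policy can be reproduced, to within $\varepsilon$ in the expected cost of *every* agent, by a policy in which only a set of *reporters* is heard. The size of this set does not depend on the population size. No symmetry, convexity or compactness is required of the agents, and Nash equilibria are approximately preserved. For $T\ge3$ rounds and a $d$-dimensional mean field, the number of reporters that is necessary and sufficient in the worst case is a tower of $T-2$ exponentials with $\Theta(\varepsilon^{-d})$ on top.

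For the linear-quadratic model of federated online prediction, with arbitrary and unrelated encoders, the tower collapses. There, $k$ reporters attain the centralized minimax cost up to a factor $1+O(1/k)$, and this rate is optimal.

## 1 Introduction

Large federated ensembles are affordable only if most agents can act without consulting the others. Yang, Emerson, Tavakoli and Kratsios [1] pursue this goal for online prediction by proprietary agents, and ask how the agents should act when the ensemble is judged by its weakest member. They derive the decentralized limit of a Nash policy for agents whose encoders share their first two moments. They leave open the loss caused by heterogeneity and the design of policies that account for it.

Heterogeneity changes the nature of the problem. One agent has almost no weight in the mean, yet it can determine the maximum. If its encoder occasionally fails, the rest of the ensemble can lower its cost by moving the mean field in response. To do so, they must learn of the failure. This raises the following question.

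> **How many agents must be heard for the worst agent to fare as well as under full centralization?**

It is not clear in advance that the answer is bounded as the population size $N$ grows. Every agent may be different, and a centralized policy may depend on every private signal in an arbitrary way.

**Contributions.** We settle the question for general heterogeneous systems with Lipschitz mean-field interaction. Let $k^\star(\varepsilon)$ be the least number of reporters that always suffices for $\varepsilon$-optimal worst-agent cost. For $T\ge 3$ rounds we prove

$$k^\star(\varepsilon)=\underbrace{\exp\exp\cdots\exp}_{T-2}\big(\Theta(\varepsilon^{-d})\big).$$

- The upper bound (Theorem 1) is a structure theorem. Agent by agent, any policy is close to one in which boundedly many agents act as major players.
- The lower bound (Theorem 2) has the same height and the same exponent. It also applies to adaptively chosen reporters and to arbitrary messages.
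- For bounded action sets, polynomially many reporters suffice. With no reporters at all, one can still serve all but $\tilde O(d/\varepsilon^2)$ agents (Proposition 2).
- For the model of [1] with arbitrary encoders, the relative loss with $k$ reporters is of exact order $1/k$ in the worst case (Theorem 3).

**Organization of the Paper.** Section 2 introduces the general system and the linear-quadratic model. Section 3 presents the policies and their guarantees. Section 4 illustrates them on a solvable ensemble, and Section 5 discusses limitations. The proofs are in the appendices.

### 1.1 Related Work

**Worst-Agent Objectives in Federated Learning and Control.** Minimax objectives over clients appear in agnostic federated learning [3]. The dynamic model of proprietary agents comes from [1, 2]. Tu, Adulyasak and Delage [4] reduce fair objectives, including max-min, to average cost in weakly coupled decision processes with identical participants. That reduction relies on symmetry.

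**Decentralization in Heterogeneous Mean-Field Systems.** Near-optimality of decentralized control for average cost is classical [5, 6]. It has been extended to asymmetric convex costs with small cross-derivatives [7], to finitely many clusters of positive density [8], and to a continuum of labels [9]. Cont and Hu [10] approximate heterogeneous games by grouping similar players, with an error that depends on the heterogeneity within groups. Major–minor models [11] place a major player in the dynamics or costs from the outset. In our setting every agent has weight $1/N$, no two need be similar, and the major players are produced by the policy. We know of no earlier agent-by-agent approximation theorem in this generality, nor of a tower-type lower bound for this problem.

**Influence, Prediction Processes and Fingerprints.** Our proofs build on several existing ideas.

- Only boundedly many independent players can be pivotal for a collective outcome [12, 13]. This alone does not suffice over several rounds, because an agent's action may also use what others know about the *future* of the outcome.
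- We handle that dependence by quantizing iterated conditional laws, which go back to Aldous and to Hoover and Keisler [14]; see also [15].
- Proposition 2(i) uses the pinning argument of [16, 17].
- The lower bound iterates equality testing by error-correcting codes, as in interactive authentication [18].

The resulting picture resembles Szemerédi's regularity lemma and Gowers's lower bound for it [19].

### 1.2 Notation and Conventions

We write $[N]=\{1,\dots,N\}$, $x_{\le t}=(x_1,\dots,x_t)$ and $\xi^S=(\xi^n)_{n\in S}$. The supremum norm on $\mathbb R^d$ is $|\cdot|$ and the Euclidean norm is $\|\cdot\|_2$. We set $\exp_0(x)=x$ and $\exp_{j+1}(x)=e^{\exp_j(x)}$. Mutual information $I$ and relative entropy $\mathrm{KL}$ are in nats, and $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$. All spaces are standard Borel and all maps are measurable.

## 2 Preliminaries on Heterogeneous Mean-Field Systems

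There are $N$ agents and $T$ rounds. In round $t$, agent $n$ receives a private signal $\xi^n_t$ and then takes an action $a^n_t$. The signal and action spaces may depend on $n$ and $t$. A public coin $U_t$ is also revealed at the start of round $t$; the coins are i.i.d. uniform on $[0,1]$. The predictions, the mean field and the costs are

$$Y^n_t=f^n_t(\xi^n_{\le t},a^n_{\le t},m_{<t})\in[0,1]^d,\qquad m_t=\frac1N\sum_{n=1}^NY^n_t,\qquad J_n=\mathbb E\,c^n(\xi^n,a^n,m),\tag{1}$$

where $c^n$ takes values in $[0,1]$.

**Assumption 1 (Independent Signals and Lipschitz Interaction).** The paths $U,\xi^1,\dots,\xi^N$ are independent. There is $L\ge1$ such that, for all values of the other arguments,

$$|f^n_t(\cdot,m_{<t})-f^n_t(\cdot,m'_{<t})|\le L\sum_{s<t}|m_s-m'_s|,\qquad |c^n(\cdot,m)-c^n(\cdot,m')|\le L\sum_{s\le T}|m_s-m'_s|.$$

Nothing is assumed about the dependence on signals or actions, and an agent's signals may be correlated over time. Recurrent agents with hidden states of any dimension take the form (1) after unrolling. A *system* is a model (1) satisfying Assumption 1.

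Let $X_t=(U_{\le t},\xi^{[N]}_{\le t})$ be the full history, with $X_0$ constant. In a *policy* $a$, each $a^n_t$ is a function of $X_t$. For $S\subseteq[N]$, an *$S$-policy* is one in which $a^n_t$ is a function of $(U_{\le t},\xi^S_{\le t},\xi^n_{\le t})$ only. The members of $S$ are the *reporters*. Define

$$V=\inf_{a}\max_{n}J_n(a),\qquad V_k=\min_{|S|\le k}\ \inf_{S\text{-policies }a}\ \max_nJ_n(a).$$

Thus $V$ is the centralized worst-agent cost and $V_0$ is the fully decentralized one. Given $(T,d,L)$, let $k^\star(\varepsilon)$ be the least $k$ such that $V_k\le V+\varepsilon$ for all systems of all sizes $N$.

Let $J^{\rm br}_n(a)=\inf_bJ_n(b,a^{-n})$, where the deviation $b_t$ may use all of $X_t$ and the other action processes are held fixed. This is the notion of deviation in [1, Section 2]. A policy is an *$\eta$-Nash equilibrium* if $J_n(a)\le J_n^{\rm br}(a)+\eta$ for all $n$.

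### 2.1 The Linear-Quadratic Model with Arbitrary Encoders

In the model of [1], the action is a decoder $\beta^n_t$ applied to a feature matrix $Z^n_t$. After a shift of the time index, it reads

$$Y^n_t=\theta Y^n_{t-1}+\bar\theta m_{t-1}+Z^n_t\beta^n_t,\qquad Y^n_0=y_0,\tag{2}$$

$$J_n=\mathbb E\sum_{t=1}^Te^{-\alpha(T-t)}\Big(\kappa\|y_t-Y^n_t\|_2^2+\bar\kappa\|Y^n_t-m_t\|_2^2+\gamma\|\beta^n_t\|_2^2\Big),\tag{3}$$

with $\alpha,\kappa,\bar\kappa,\gamma>0$. This model is unbounded, so we treat it separately.

Here the public stream $U$ may be any process, such as the observed time series. The streams $U,\xi^1,\dots,\xi^N$ are independent, and each may have an extra entry at time $T+1$. The targets $y_t$ are square-integrable functions of $U$. The features $Z^n_t$ are *arbitrary* functions of $(U,\xi^n)$, and their width may depend on $n$. In particular, $y_t$ and $Z^n_t$ need not be known when $\beta^n_t$ is chosen. A policy is admissible if all $\beta^n_t$ and $Z^n_t\beta^n_t$ are square-integrable. We define $V$ and $V_k$ as before.

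Proposition 1 of [1] links Nash equilibria to worst-agent cost under the hypothesis that all $J_n$ are the same functional. The costs (3) do not satisfy this hypothesis, and the link can fail for them. We therefore work with $V$ directly.

**Proposition 1 (Nash Equilibria Need Not Protect the Worst Agent).** For every $\alpha>0$ there is an instance of (2)–(3) with identical deterministic agents in which $V\le2e^{-\alpha}$, while every agent's cost at the unique Nash equilibrium tends to $1$ as $N\to\infty$.

*Proof.* See Appendix A. ∎

## 3 Main Results

### 3.1 General Agents: The Shadow-Simulation Policy

Fix a policy $a$. We first summarize its evolution by a message with finitely many values.

**Definition 1 (Bulletin).** A *$(\delta,H)$-bulletin* for $a$ consists of random variables $W_t=w_t(X_t,\omega_t)$ in finite sets $\mathcal W_t$, where the $\omega_t$ are fresh independent uniform variables, and of read-outs $\mu_t:\mathcal W_t\to[0,1]^d$, such that:

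- **(B1)** $\mathbb E|m_t-\mu_t(W_t)|\le\delta$ for every $t$;
- **(B2)** $\sum_t\log|\mathcal W_t|\le H$;
- **(B3)** $\sum_tI(W_t;a^n_{<t}\mid W_{<t},\xi^n_{<t})\le\delta^2$ for every $n$.

The bulletin is *complete* if $\sum_tI(W_t;X_{t-1}\mid W_{<t})\le\delta^2$.

Condition (B3) says that no agent's past actions contain much advance knowledge of the next bulletin. Completeness implies (B3), because $(a^n_{<t},\xi^n_{<t})$ is a function of $X_{t-1}$. Writing $W=W_{\le T}$, we define the *influence* of agent $n$ by

$$\iota_n=I(W;\xi^n)+\sum_{t=1}^TI(W_t;\xi^n_t\mid X_{t-1},W_{<t}).\tag{4}$$

> **Algorithm 1: Shadow Simulation**
>
> **Input:** a policy $a$, a bulletin for $a$, and an integer $k\le N$.
>
> *Offline.* Let $S$ consist of the $k$ agents of largest influence. For $n\notin S$, let $\sigma^n_t$ be the conditional law of $a^n_t$ given $(\xi^n_{\le t},W_{\le t},a^n_{<t})$.
>
> *For $t=1,\dots,T$:*
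> 1. Each reporter sends $\xi^n_t$ to the server.
> 2. The server extends a shadow history $\tilde X_{t-1}$ to $\tilde X_t$. It uses the reporters' real signals and a fresh coin. For each $n\notin S$ it draws a simulated signal from the law of $\xi^n_t$ given that agent's simulated past.
> 3. The server broadcasts $\check W_t=w_t(\tilde X_t,\tilde\omega_t)$, with $\tilde\omega_t$ fresh.
> 4. Each reporter plays $\check a^n_t=a^n_t(\tilde X_t)$.
> 5. Every other agent draws $\check a^n_t\sim\sigma^n_t(\cdot\mid\xi^n_{\le t},\check W_{\le t},\check a^n_{<t})$, using its *real* signals.
>
> All draws in round $t$ use separate independent pieces of $U_t$.
>
> **Output:** an $S$-policy $\check a$.

#### 3.1.1 Main Guarantees: The Exact Number of Reporters

**Theorem 1 (Boundedly Many Reporters Reproduce Any Policy).** Let $T\ge3$, $\varepsilon\in(0,1)$ and $C=150(1+L)^{2T}$. For every system and every policy $a$, there are a set $S$ with

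$$|S|\le\exp_{T-2}\big((C/\varepsilon)^d\big)$$

and an $S$-policy $\check a$ such that, for every $n\in[N]$,

$$|J_n(\check a)-J_n(a)|\le\varepsilon\qquad\text{and}\qquad J_n^{\rm br}(\check a)\ge J_n^{\rm br}(a)-\varepsilon.\tag{5}$$

In particular, if $a$ is a Nash equilibrium, then $\check a$ is a $2\varepsilon$-Nash equilibrium. For $T=2$ the same holds with $|S|\le(C/\varepsilon)^{d+3}$.

*Proof.* See Appendix B. ∎

The tower arises because a complete bulletin announces the law of the next bulletin, which announces the law of the one after it, and so on. The next theorem shows that no other method avoids this growth.

**Theorem 2 (The Tower Is Necessary).** Let $T\ge2$, $d\ge1$ and $0<\varepsilon\le10^{-8}$. There is an integer

$$K\ge\exp_{T-2}\big((10^6\varepsilon)^{-d}\big)$$

with the following property. For every $N>K$ there is a system with $L=1$, finite signal and action sets, and $V=0$, in which every policy with $\max_nJ_n\le2\varepsilon$ satisfies

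$$I(a^{K+1}_1;\xi^n)\ge\tfrac18\qquad\text{for all }n\in[K].$$

In particular, an $S$-policy with this guarantee has $[K]\subseteq S$.

*Proof.* See Appendix C. ∎

**Corollary 1 (The Tower Law).** For $T\ge3$, $d\ge1$, $L\ge1$ and $0<\varepsilon\le10^{-8}$,

$$\exp_{T-2}\big((10^{-6}/\varepsilon)^d\big)\ \le\ k^\star(\varepsilon)\ \le\ \exp_{T-2}\big((C/\varepsilon)^d\big).$$

Theorem 2 constrains all policies, so it does not depend on our model of communication. Since the signals are independent, it gives $I(a_1^{K+1};\xi^{[K]})\ge K/8$. Any protocol must therefore deliver at least $K/8$ bits to one particular agent before its first action. This is so even if the server sees everything or chooses its reporters adaptively. Observing the mean field does not help, since in the construction it is zero until the last round.

The tower requires both large action sets and a guarantee for every agent.

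**Proposition 2 (Two Regimes Without a Tower).** There is $C'=C'(T,L)$ such that the following hold for every system, policy $a$ and $\varepsilon\in(0,1)$.

1. Suppose each agent has at most $e^h$ action sequences, where $h\ge1$. Then some $S$-policy with $|S|\le C'd\,h^{T-1}\varepsilon^{-(2T+1)}\log(2/\varepsilon)$ satisfies $\max_n|J_n(\check a)-J_n(a)|\le\varepsilon$.
2. Let $N_0=C'd\,\varepsilon^{-2}\log(2/\varepsilon)$. Some $\emptyset$-policy satisfies $|J_n(\check a)-J_n(a)|\le\varepsilon$ for all but at most $N_0$ agents. If $N\ge N_0$, it also changes the average cost by at most $\varepsilon$.

*Proof.* See Appendix D. ∎

Part (ii) explains why reporters do not appear in the classical theory. For average cost they are unnecessary. For identical agents, a public random permutation of roles makes the worst cost equal to the average.

### 3.2 Linear-Quadratic Agents: The Sharp Rate

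We return to (2)–(3). Let $\beta$ be a centralized minimax policy, and let $\lambda$ be its vector of Lagrange weights on the agents. Each agent plays the conditional expectation of its centralized decoder:

$$\beta^{S,n}_t=\mathbb E\big[\beta^n_t\,\big|\,U_{\le t},\xi^S_{\le t},\xi^n_{\le t}\big].\tag{6}$$

The reporters are selected in two passes. Half of the budget goes to the largest weights $\lambda_n$. The other half is spent greedily on the agents that explain the most remaining variance of the ensemble. The first pass makes that variance $O(V/k)$, and the second makes each remaining agent's share $O(V/k^2)$.

Put $\varrho=e^{\alpha/2}\max(\|\theta\|_{\rm op},\|\theta+\bar\theta\|_{\rm op})$ and $\Lambda=(1+\varrho)\sum_{j=0}^{T-1}\varrho^j$.

**Theorem 3 (The Price of Heterogeneity Is of Order $1/k$).**

1. There is $C''$, depending only on $\Lambda$ and $\bar\kappa/\kappa$, such that every instance of (2)–(3) satisfies, for all $k\ge0$,
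$$V_k\le\Big(1+\frac{C''}{k+1}\Big)V.$$
The bound is attained by a policy of the form (6).
2. For every $k\ge0$ and all large $N$, some scalar instance with $T=1$ and $\kappa=\bar\kappa=\gamma=1$ has $V_k\ge\big(1+\frac1{12(k+1)}\big)V>0$.
3. For every $\bar\kappa\ge2$ and all large $N$, some scalar instance with $T=1$, $\kappa=\gamma=1$ and $N-1$ identical agents has $V_0\ge\frac{\bar\kappa}4V>0$.

*Proof.* See Appendix E. ∎

The constant $C''$ is independent of $N$, the dimensions, the targets, the encoders and $\gamma$. If $\varrho<1$, it can also be taken independent of $T$.

## 4 Closed-Form Validation

The lower bounds in Theorem 3 come from a simple ensemble. Take one round, scalar predictions, $y_0=0$, $y_1=1$ and $\kappa=\gamma=1$. The first $K$ agents are *unreliable*: $Z^n=N\xi^n$, where $\xi^n\in\{0,1\}$ is seen by agent $n$ before it acts and $\mathbb P(\xi^n=0)=p$. The other agents have $Z^n=N$. The factor $N$ only serves to make the ridge penalty negligible.

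An agent whose encoder has failed is stuck at the prediction $0$. It pays both for missing the target and for disagreeing with the ensemble. The ensemble can reduce the second charge if it knows of the failure. For $p=1/2$ and $\bar\kappa=1$, Appendix E gives these bounds on the worst-agent cost as $N\to\infty$.

| Unreliable agents | $1$ | $2$ | $3$ | $K$ |
|---|---|---|---|---|
| All of them report: at most | $1/2$ | $7/12$ | $49/80$ | $2/3-1/(16K)$ |
| One does not report: at least | $2/3$ | $2/3$ | $2/3$ | $2/3$ |

The gap persists as $N\to\infty$, even though the fraction of unusual agents tends to zero.

## 5 Conclusions, Limitations, and Future Work

A heterogeneous mean-field ensemble can protect its worst agent while hearing from a number of agents that is independent of its size. That number is a tower of height $T-2$ in general, at most polynomial in $1/\varepsilon$ for bounded action sets and fixed horizon, and of order $1/\varepsilon$ for relative error $\varepsilon$ in linear-quadratic federated prediction.

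These results concern information at run time. The policies are designed from the laws of the agents' signals, and we do not claim that this design is computationally efficient. Reporters must disclose their signals. Theorem 1 treats open-loop deviations, and it excludes common noise that enters the costs directly; Theorem 3 allows such noise. We have not determined the optimal exponents for $T=2$ or in Proposition 2(i). Learning the reporters from data is a natural next problem.

## Appendix A: Proof of the Secondary Result in the Preliminaries

*Proof of Proposition 1.* Take $T=2$, scalar variables and no randomness. Let $\theta=0$, $\bar\theta=1$, $Z^n_1=1$, $Z^n_2=0$, $y_0=y_1=0$, $y_2=1$ and $\kappa=\bar\kappa=\gamma=1$. Any best response has $\beta^n_2=0$. Write $b_n=\beta^n_1$, let $\bar b$ be the average of the $b_n$, and put $w=e^{-\alpha}$. Then

$$J_n=w\big(2b_n^2+(b_n-\bar b)^2\big)+(1-\bar b)^2.$$

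The choice $b_n\equiv1$ gives $V\le2w$. Since $J_n$ is strictly convex in $b_n$, the Nash equilibria are the solutions of

$$w\big(2b_n+(1-1/N)(b_n-\bar b)\big)=(1-\bar b)/N,\qquad n\in[N].$$

The only solution is $b_n\equiv1/(1+2wN)$. It tends to $0$, so $J_n\to1$. ∎

## Appendix B: Proof of the Reporter Theorem

Throughout Appendices B and D, put

$$\Gamma=(1+L)^T,\qquad\delta=\frac{\varepsilon}{5\Gamma^2}.$$

Note that $\Gamma\ge2$ and $\Gamma\ge1+LT$. We use the chain rules, the data-processing inequality and Pinsker's inequality $\mathrm{TV}^2\le\mathrm{KL}/2$; see [20]. We also use two elementary facts.

First, if $\zeta_1,\dots,\zeta_N$ are conditionally independent given $G$, and $W$ takes values in a finite set $\mathcal W$, then

$$\sum_nI(W;\zeta_n\mid G)\le I(W;\zeta_1,\dots,\zeta_N\mid G)\le\log|\mathcal W|.\tag{7}$$

Indeed, independence gives $I(W;\zeta_n\mid G)\le I(W;\zeta_n\mid G,\zeta_{<n})$, and the chain rule sums the right sides.

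Second, if $x_t\le\eta+L\sum_{s<t}x_s$ for all $t\in[T]$, then $x_t\le(1+L)^{t-1}\eta$ by induction. Hence

$$L\sum_{t\le T}x_t\le(\Gamma-1)\eta.\tag{8}$$

### B.1 From Single Agents to the Whole System

**Lemma 1 (Transfer).** Let $a$ and $\check a$ be policies with mean fields $m$ and $\check m$. Let $W$ and $\check W$ be finite-valued random variables with the same law, defined jointly with $a$ and $\check a$ respectively. Let $\mu_t$ be maps into $[0,1]^d$ with $\mathbb E|m_t-\mu_t(W)|\le\delta$. Suppose that the pairs $(\xi^n,\check a^n)$, $n\notin S$, are conditionally independent given $\check W$.

Let $\tau_n$ be the total variation distance between the laws of $(\xi^n,W,a^n)$ and $(\xi^n,\check W,\check a^n)$, and set

$$\eta=\Gamma\delta+\frac1N\sum_n\tau_n+\frac{|S|}N+\sqrt{\frac dN}.$$

Then $L\sum_t\mathbb E|\check m_t-\mu_t(\check W)|\le(\Gamma-1)\eta$, and $|J_n(\check a)-J_n(a)|\le\tau_n+\Gamma\eta$ for all $n$.

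*Proof.* Fix $t$. Put

$$F^n=f^n_t(\xi^n_{\le t},a^n_{\le t},\mu_{<t}(W)),\qquad\check F^n=f^n_t(\xi^n_{\le t},\check a^n_{\le t},\mu_{<t}(\check W)),$$

and let $p_n(w)=\mathbb E[F^n\mid W=w]$ and $q_n(w)=\mathbb E[\check F^n\mid\check W=w]$. Evaluating $p_n,q_n,\mu_t$ at $\check W$, we have

$$\frac1N\sum_n\check F^n-\mu_t=\frac1N\sum_n(\check F^n-q_n)+\frac1N\sum_n(q_n-p_n)+\Big(\frac1N\sum_np_n-\mu_t\Big).$$

We bound the expected norm of each term.

In the first term, the agents of $S$ contribute at most $|S|/N$. The other summands are conditionally independent and centred, with squared Euclidean norm at most $d$. They contribute at most $\sqrt{d/N}$.

In the second term, $|q_n(w)-p_n(w)|$ is at most the total variation distance between the two conditional laws given $w$. Since $W$ and $\check W$ have the same law, this distance averages to $\tau_n$.

In the third term we may replace $\check W$ by $W$. By Jensen's inequality and Assumption 1, its expected norm is at most

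$$\mathbb E\Big|\frac1N\sum_nF^n-m_t\Big|+\mathbb E|m_t-\mu_t(W)|\le(LT+1)\delta\le\Gamma\delta.$$

Thus $\mathbb E|\frac1N\sum_n\check F^n-\mu_t(\check W)|\le\eta$. By Assumption 1, $x_t=\mathbb E|\check m_t-\mu_t(\check W)|$ satisfies $x_t\le\eta+L\sum_{s<t}x_s$, and (8) gives the first claim.

Replacing $\check m$ by $\mu(\check W)$ in $J_n(\check a)$ now changes it by at most $(\Gamma-1)\eta$. Replacing $m$ by $\mu(W)$ in $J_n(a)$ changes it by at most $LT\delta\le\eta$. The two resulting expectations differ by at most $\tau_n$. ∎

### B.2 Analysis of Algorithm 1

Call a triple of paths $(\xi^n,W,b)$ *causal* if, for each $t$, the law of $\xi^n_t$ given $(\xi^n_{<t},W_{<t},b_{<t})$ equals its law given $\xi^n_{<t}$. Its *response kernels* $\sigma_t$ are the conditional laws of $b_t$ given $(\xi^n_{\le t},W_{\le t},b_{<t})$. Let $R_\sigma$ be the law obtained by making $\xi^n$ and $W$ independent, with their original marginal laws, and then drawing each $b_t$ from $\sigma_t$.

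Factor both laws in the order $\xi^n_1,W_1,b_1,\xi^n_2,\dots$. The factors for $\xi^n_t$ and $b_t$ agree. Under $R_\sigma$, the factor for $W_t$ is its law given $W_{<t}$. The chain rule therefore gives

$$\mathrm{KL}\big(\mathrm{Law}(\xi^n,W,b)\,\big\|\,R_\sigma\big)=\sum_tI(W_t;\xi^n_{\le t},b_{<t}\mid W_{<t}).\tag{9}$$

**Lemma 2 (Simulation).** Suppose $a$ has a $(\delta,H)$-bulletin. Then there is an $S$-policy $\check a$ with $|S|\le2(H+d)/\delta^3$ that satisfies the first inequality of (5) for all $n$. If the bulletin is complete, $\check a$ also satisfies the second.

*Proof.* Let $k=\lceil(H+d)/\delta^2\rceil$. If $N\le k/\delta$, take $S=[N]$ and $\check a=a$. Otherwise run Algorithm 1. In that case $|S|/N$, $\sqrt{d/N}$ and $1/N$ are all at most $\delta$.

**Step 1: non-reporters have small influence.** The paths $\xi^n$ are independent. The signals $\xi^1_t,\dots,\xi^N_t$ are conditionally independent given $(X_{t-1},W_{<t})$. Applying (7) to both parts of (4) gives $\sum_n\iota_n\le2H$. Hence

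$$\iota_n\le2H/k\le2\delta^2\qquad(n\notin S).\tag{10}$$

**Step 2: each agent's law is nearly preserved.** By independence of the signal paths, $(\tilde X_T,\check W)$ has the law of $(X_T,W)$. A reporter's real signals are part of $\tilde X_T$, so $\tau_n=0$ for $n\in S$.

Let $n\notin S$. The triple $(\xi^n,W,a^n)$ is causal. Since $\check W$ is independent of $\xi^n$, the triple $(\xi^n,\check W,\check a^n)$ has law $R_{\sigma^n}$. With $G_t=(W_{<t},\xi^n_{<t},a^n_{<t})$, the $t$-th term of (9) equals

$$I(W_t;\xi^n_{<t}\mid W_{<t})+I(W_t;a^n_{<t}\mid W_{<t},\xi^n_{<t})+I(W_t;\xi^n_t\mid G_t).$$

The first terms sum to at most $\sum_tI(W_t;\xi^n\mid W_{<t})=I(W;\xi^n)$. The second terms sum to at most $\delta^2$ by (B3). For the third, the law of $\xi^n_t$ given $(X_{t-1},W_{<t})$ depends only on $\xi^n_{<t}$, so $I(X_{t-1};\xi^n_t\mid G_t)=0$. Therefore

$$I(W_t;\xi^n_t\mid G_t)\le I(W_t,X_{t-1};\xi^n_t\mid G_t)=I(W_t;\xi^n_t\mid X_{t-1},W_{<t}).$$

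The relative entropy in (9) is thus at most $\iota_n+\delta^2\le3\delta^2$, and $\tau_n\le2\delta$.

**Step 3: costs.** The real signals and sampling coins of the non-reporters are independent of one another and of $\check W$. Lemma 1 applies with $\eta\le(\Gamma+4)\delta\le3\Gamma\delta$, and yields

$$|J_n(\check a)-J_n(a)|\le2\delta+3\Gamma^2\delta\le\varepsilon.$$

**Step 4: transporting a deviation.** Assume now that the bulletin is complete. Let $b$ be a deviation of agent $n$ against $\check a$. We construct a privately randomized deviation $b'$ against $a$ such that

$$\mathrm{TV}\big(\mathrm{Law}(\xi^n,\check W,b),\ \mathrm{Law}(\xi^n,W,b')\big)\le2\delta.\tag{11}$$

A deviator against $a$ sees $X_t$, so it can generate $W_t$ by drawing $\omega_t$ privately. We also use the following property of Algorithm 1. Given the real history $X_{t-1}$ and the non-reporters' real signals in round $t$, the law of $(\tilde X_t,\check W_t)$ depends only on $\tilde X_{t-1}$. It is given by the same kernel that takes $X_{t-1}$ to $(X_t,W_t)$.

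If $n\in S$, take the conditional law of $b_t$ given $(\tilde X_t,\check W_{\le t},b_{<t})$, evaluate it at $(X_t,W_{\le t},b'_{<t})$, and draw $b'_t$ from it. By induction on $t$, $(X_T,W,b')$ has the law of $(\tilde X_T,\check W,b)$. The distance in (11) is then zero.

If $n\notin S$, let $\sigma$ be the response kernels of the causal triple $(\xi^n,\check W,b)$, and draw $b'_t\sim\sigma_t(\cdot\mid\xi^n_{\le t},W_{\le t},b'_{<t})$. By (9), data processing and the property above,

$$\mathrm{KL}\big(\mathrm{Law}(\xi^n,\check W,b)\|R_\sigma\big)\le\sum_tI(\check W_t;X_{t-1},\xi^n_t\mid\check W_{<t})=\sum_tI(\check W_t;\tilde X_{t-1}\mid\check W_{<t})\le\delta^2.$$

The triple $(\xi^n,W,b')$ is also causal, and $b'_{<t}$ is independent of $W_t$ given $(\xi^n_{\le t},W_{<t})$. By (9) and (10),

$$\mathrm{KL}\big(\mathrm{Law}(\xi^n,W,b')\|R_\sigma\big)=\sum_tI(W_t;\xi^n_{\le t}\mid W_{<t})\le I(W;\xi^n)\le2\delta^2.$$

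Pinsker's inequality and the triangle inequality give (11).

**Step 5: best responses.** Changing one agent's actions moves the mean field, pathwise, by amounts $x_t\le1/N+L\sum_{s<t}x_s$. By (8), $L\sum_tx_t\le\Gamma\delta$. Combining this with Lemma 1 and with (B1), respectively, we get

$$J_n(b,\check a^{-n})\ge\mathbb E\,c^n(\xi^n,b,\mu(\check W))-3\Gamma^2\delta-\Gamma\delta,$$

$$J_n(b',a^{-n})\le\mathbb E\,c^n(\xi^n,b',\mu(W))+2\Gamma\delta.$$

Conditioning on the deviator's private coins shows that $J_n(b',a^{-n})\ge J^{\rm br}_n(a)$. With (11), we conclude that

$$J_n(b,\check a^{-n})\ge J_n^{\rm br}(a)-(3\Gamma^2+3\Gamma+2)\delta\ge J_n^{\rm br}(a)-\varepsilon.\qquad∎$$

### B.3 Construction of a Complete Bulletin

Let $g=\lceil2/\delta\rceil$ and $M=g^d$, so that $M\ge\max(T,d,2/\delta)$. Partition $[0,1]^d$ into $M$ cubes of side $1/g$. List their centres $z_1,\dots,z_M$ along a snake path, so that $|z_{j+1}-z_j|=1/g$. Let $\mathrm{rd}(x)$ be the centre of the cube containing $x$. Then $|x-\mathrm{rd}(x)|\le1/(2g)\le\delta$.

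**Lemma 3.** For $T\ge2$, every policy has a complete $(\delta,H)$-bulletin with $H=T\exp_{T-2}(6M)$.

*Proof.* We work backwards in time. Let $M_t=|\mathcal W_t|$, padding the alphabets with unused symbols where needed.

**Rounds $T$ and $T-1$.** Define the random index $i$ by $z_i=\mathrm{rd}(m_T)$. Put

$$F(j)=\mathbb P(i\le j\mid X_{T-1}),\qquad\hat F(j)=\lceil MF(j)\rceil/M,$$

$$u=F(i-1)+\omega_T\big(F(i)-F(i-1)\big),\qquad W_T=\min\{j\in[M]:\hat F(j)\ge u\}.$$

Given $X_{T-1}$, the variable $u$ is uniform and $i=\min\{j:F(j)\ge u\}$ almost surely. Hence $W_T\le i$, the conditional distribution function of $W_T$ is exactly $\hat F$, and

$$\mathbb E[i-W_T\mid X_{T-1}]=\sum_{j=1}^M\big(\hat F(j)-F(j)\big)\le1.$$

The read-out $\mu_T(W_T)=z_{W_T}$ thus has expected error at most $1/(2g)+1/g\le\delta$.

The function $\hat F$ has at most $\binom{2M-1}{M}\le4^M$ possible values. Set $W_{T-1}=(\mathrm{rd}(m_{T-1}),\hat F)$, with $M_{T-1}=M4^M\le e^{3M}$. Then $I(W_T;X_{T-1}\mid W_{<T})=0$.

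**Rounds $t\le T-2$.** Let $p$ be the law of $W_{t+1}$ given $X_t$. It is also the law of $W_{t+1}$ given $(X_t,W_{\le t})$. With $r=M_{t+1}^2$, set

$$W_t=\Big(\mathrm{rd}(m_t),\ \big(\lceil rp(w)\rceil\big)_{w\in\mathcal W_{t+1}}\Big),\qquad M_t=M(r+1)^{M_{t+1}}.$$

The probability vector $q$ proportional to $\lceil rp\rceil$ is a function of $W_t$, and $q\ge rp/(r+M_{t+1})$. Therefore

$$I(W_{t+1};X_t\mid W_{\le t})\le\mathbb E\,\mathrm{KL}(p\|q)\le\frac1{M_{t+1}}\le\frac1{M4^M}\le\frac{\delta^2}T.$$

Since $X_0$ is constant, the bulletin is complete. For $t<T$, the first component of $W_t$ serves as the read-out, and (B1) holds.

**Size.** For $x\ge32$ we have $2\log x+2x\log(x^2+1)\le x^2$. Taking $x=M_{t+1}\ge M$ gives $M_t^2\le\exp(M_{t+1}^2)$ for $t\le T-2$. Since $M_{T-1}^2\le e^{6M}$, we obtain $M_t^2\le\exp_{T-t}(6M)$ for all $t<T$. Thus every $\log M_t$ is at most $\exp_{T-2}(6M)$. ∎

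*Proof of Theorem 1.* Lemmas 2 and 3 give (5) with $|S|\le2(H+d)/\delta^3\le M^4\exp_{T-2}(6M)$. For $j\ge1$ and $x,y\ge0$ we have $e^y\exp_j(x)\le\exp_j(x+y)$. So for $T\ge3$,

$$|S|\le\exp_{T-2}(10M),\qquad\text{where}\quad10M\le(30/\delta)^d=(C/\varepsilon)^d.$$

For $T=2$ we have $H=12M$, so $|S|\le26M/\delta^3\le(C/\varepsilon)^{d+3}$. Finally, if $a$ is a Nash equilibrium, then

$$J_n(\check a)\le J_n(a)+\varepsilon=J_n^{\rm br}(a)+\varepsilon\le J_n^{\rm br}(\check a)+2\varepsilon.\qquad∎$$

## Appendix C: Proof of the Tower Lower Bound

*Proof of Theorem 2.* We build a system in which agreement on one low-dimensional prediction in round $T$ forces agreement on a very long word in round $1$.

**Step 1: nested codes.** Let $\rho=32\varepsilon$ and $\Sigma_T=(2\rho\mathbb Z)^d\cap[0,1]^d$. Then $|\Sigma_T|\ge(64\varepsilon)^{-d}$. For $t=T,T-1,\dots,2$, put

$$q_t=2^{T-t+5},\qquad\ell_t=\lfloor|\Sigma_t|/q_t\rfloor,\qquad v_t=\frac{|\Sigma_t|}{12q_t^2},$$

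and fix an injection $\langle\cdot,\cdot\rangle_t:[\ell_t]\times[q_t]\to\Sigma_t$. Let $\Sigma_{t-1}\subseteq[q_t]^{\ell_t}$ be a maximal set of words in which any two distinct words agree in at most $2\ell_t/q_t$ positions.

Suppose $v_t\ge1$, so that $\ell_t\ge|\Sigma_t|/(2q_t)$. By maximality, every word agrees with some member of $\Sigma_{t-1}$ in more than $2\ell_t/q_t$ positions. By Chernoff's bound, a uniform word does so with a fixed member with probability at most $e^{-\ell_t/(3q_t)}$. This is the Gilbert–Varshamov argument, and it gives

$$|\Sigma_{t-1}|\ge e^{\ell_t/(3q_t)}\ge e^{2v_t}.$$

We have $v_T\ge(64\varepsilon)^{-d}/12288\ge(10^6\varepsilon)^{-d}\ge100$. If $t\ge3$ and $v_t\ge100+2(T-t)$, then $\log(12q_{t-1}^2)\le11+2(T-t)\le v_t$. Hence $v_{t-1}\ge e^{v_t}\ge v_t+2$, and the induction continues. It follows that

$$K:=\lceil v_2\rceil\ge\exp_{T-2}\big((10^6\varepsilon)^{-d}\big),\qquad|\Sigma_1|\ge e^{2v_2}\ge2^K.$$

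Keep only $2^K$ words of $\Sigma_1$, and label them bijectively by $\{0,1\}^K$.

**Step 2: the system.** Each agent $n\in[K]$ receives one fair bit $\xi^n$ in round $1$. Agent $K+1$, the *anchor*, receives a uniform index $s_t\in[\ell_t]$ in each round $t\ge2$. All these signals are independent, and there are no others.

Every agent chooses $a^n_t\in\Sigma_t$. Its predictions are $Y^n_t=0$ for $t<T$ and $Y^n_T=a^n_T$. Its action sequence is *legal* if the following hold.

- For each $t\ge2$ there is $j\in[\ell_t]$ with $a^n_t=\langle j,a^n_{t-1}(j)\rangle_t$, where $a^n_{t-1}(j)$ is the $j$-th letter of $a^n_{t-1}$.
- If $n$ is the anchor, this index is $j=s_t$.
- If $n\in[K]$, the $n$-th bit of the label of $a^n_1$ is $\xi^n$.

Let $c^n=\min(\rho,|a^n_T-m_T|)$ if the sequence is legal, and $c^n=\rho$ otherwise. Assumption 1 holds with $L=1$.

A centralized policy can have every agent start from the word labelled $(\xi^1,\dots,\xi^K)$ and use $j=s_t$ in each later round. All sequences are then legal and identical, so $V=0$.

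**Step 3: agreement propagates backwards.** Take any policy with $\max_nJ_n\le2\varepsilon$. By Markov's inequality, each agent has cost $\rho$ with probability at most $1/16$. Fix $n\in[K]$ and write $a^\circ=a^{K+1}$.

With probability at least $7/8$, agent $n$ and the anchor both have cost below $\rho$. On this event both sequences are legal and $|a^n_T-a^\circ_T|<2\rho$, so $a^n_T=a^\circ_T$. If also $a^n_1\ne a^\circ_1$, there is $t\ge2$ with $a^n_{t-1}\ne a^\circ_{t-1}$ and $a^n_t=a^\circ_t$. Legality and the injectivity of $\langle\cdot,\cdot\rangle_t$ then imply the event

$$E_t=\big\{a^n_{t-1}\ne a^\circ_{t-1}\ \text{ and }\ a^n_{t-1}(s_t)=a^\circ_{t-1}(s_t)\big\}.$$

The index $s_t$ is uniform and independent of $X_{t-1}$, so $\mathbb P(E_t)\le2/q_t$. Moreover $\sum_{t\ge2}2/q_t\le1/8$.

Hence, with probability at least $3/4$, agent $n$ is legal and $a^n_1=a^\circ_1$. In that case the $n$-th bit of the label of $a^\circ_1$ equals $\xi^n$. Fano's inequality gives

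$$I(a^\circ_1;\xi^n)\ge\log2-\tfrac14\log4-\tfrac34\log\tfrac43>\tfrac18.$$

Under an $S$-policy with $n\notin S$, the action $a_1^\circ$ is independent of $\xi^n$. Therefore $[K]\subseteq S$. ∎

In this system $V_k\ge2\varepsilon>V+\varepsilon$ for all $k<K$. Together with Theorem 1, this proves Corollary 1.

## Appendix D: Proof of the Polynomial Regimes

We keep $\Gamma$, $\delta$, $M$ and $\mathrm{rd}$ from Appendix B.

*Proof of Proposition 2(i).* Let $r=\lceil Th/\delta^2\rceil$ and $W_T=\mathrm{rd}(m_T)$. For $t<T$, working backwards, draw $W^{(1)},\dots,W^{(r)}$ independently from the law of $W_{t+1}$ given $X_t$. Draw an independent uniform $\ell\in\{0,\dots,r-1\}$, and set

$$W_t=\big(\mathrm{rd}(m_t),W^{(1)},\dots,W^{(\ell)}\big).$$

Given $(X_t,W_{<t})$, the true $W_{t+1}$ is one more independent draw from the same law. With $G=(W_{<t},\mathrm{rd}(m_t),\xi^n_{\le t})$, the chain rule gives

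$$I(W_{t+1};a^n_{\le t}\mid W_{\le t},\xi^n_{\le t})=\frac1r\sum_{j=0}^{r-1}I\big(W^{(j+1)};a^n_{\le t}\mid G,W^{(1)},\dots,W^{(j)}\big)\le\frac hr.$$

So (B3) holds, and (B1) is immediate. The alphabet sizes satisfy $\log M_t\le\log M+r\log M_{t+1}$, so (B2) holds with $H=T^2r^{T-1}\log M$. Lemma 2 gives the claim. ∎

*Proof of Proposition 2(ii).* Let $W=(\mathrm{rd}(m_t))_{t\le T}$ and $H=T\log M$. Choose $C'$ so that $N_0>(H+d)/\delta^2$. If $N<N_0$ there is nothing to prove, so assume $N\ge N_0$.

Draw a copy $\check W$ of the entire path $W$ from the public coin $U_1$. Agent $n$ takes the conditional law of $a^n_t$ given $(W,\xi^n_{\le t},a^n_{<t})$, evaluates it at $(\check W,\xi^n_{\le t},\check a^n_{<t})$, and draws $\check a^n_t$ from it with separate coins. This is an $\emptyset$-policy.

Factor the laws of $(W,\xi^n,a^n)$ and $(\check W,\xi^n,\check a^n)$ in the order $W,\xi^n_1,a^n_1,\xi^n_2,\dots$. Only the factors for the signals differ. Their relative entropy is therefore

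$$\sum_tI(\xi^n_t;W,a^n_{<t}\mid\xi^n_{<t})\le\sum_tI(\xi^n_t;W,X_{t-1}\mid\xi^n_{<t})=\sum_tI(\xi^n_t;W\mid X_{t-1}).$$

By (7), the sum of these quantities over $n$ is at most $\sum_tI(X_t;W\mid X_{t-1})\le H$. Pinsker's inequality gives $\sum_n\tau_n^2\le H$. So at most $H/\delta^2$ agents have $\tau_n>\delta$, and the average of the $\tau_n$ is at most $\delta$.

Lemma 1 applies with $S=\emptyset$ and $\eta\le2\Gamma\delta$. It yields $|J_n(\check a)-J_n(a)|\le\tau_n+2\Gamma^2\delta$, and both claims follow. ∎

## Appendix E: Proof of the Linear-Quadratic Rate

*Proof of Theorem 3(i).* Rescale the costs so that $\kappa=1$. For random paths put $\|x\|^2=\mathbb E\sum_te^{-\alpha(T-t)}\|x_t\|_2^2$. In this proof, $C$ denotes constants depending only on $\Lambda$ and $\bar\kappa$.

**Step 1: residuals.** Let $\mathsf L$ be the lag operator, $(\mathsf Lx)_t=x_{t-1}$ with $x_0=0$. It satisfies $\|\mathsf L\|\le e^{\alpha/2}$ and $\mathsf L^T=0$. Define

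$$x^n=(\mathrm{Id}-\theta\mathsf L)^{-1}(Z^n\beta^n),\qquad\bar x=\frac1N\sum_nx^n,\qquad A=\big(\mathrm{Id}-(\theta+\bar\theta)\mathsf L\big)^{-1}(\mathrm{Id}-\theta\mathsf L).$$

Then $\|A\|,\|A^{-1}\|\le\Lambda$. Let $v_t=(\theta+\bar\theta)^ty_0-y_t$, which is a function of $U$. By (2), $Y^n-m=x^n-\bar x$ and $m-y=A\bar x+v$. Hence $J_n=\|r_n\|^2$, where

$$r_n(\beta)=\big(x^n+v,\ \sqrt{\bar\kappa}\,x^n,\ \sqrt\gamma\,\beta^n\big)+\mathsf B\bar x,\qquad\mathsf Bx=\big((A-\mathrm{Id})x,\ -\sqrt{\bar\kappa}\,x,\ 0\big).$$

The first two components of any single $r_n$ determine $\bar x$ and $x^n$:

$$\bar x+A^{-1}v=A^{-1}\big(r_n^{(1)}-r_n^{(2)}/\sqrt{\bar\kappa}\big),\qquad x^n=\bar x+r_n^{(2)}/\sqrt{\bar\kappa}.$$

Consequently, for every $n$ and all policies $\beta,\beta'$,

$$\|\bar x+A^{-1}v\|+\|x^n+A^{-1}v\|\le C\sqrt{J_n},\qquad\|\bar x(\beta')-\bar x(\beta)\|\le C\|r_n(\beta')-r_n(\beta)\|.\tag{12}$$

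**Step 2: the minimax policy.** The admissible policies form a Hilbert space with squared norm $\sum_n(\|\beta^n\|^2+\|Z^n\beta^n\|^2)$. On this space $\max_nJ_n$ is continuous and convex. It is coercive by (12) and $\gamma>0$, so it has a minimizer $\beta$.

The subdifferential of a finite maximum of differentiable convex functions is the convex hull of the active gradients. So there is a probability vector $\lambda$, supported on $\{n:J_n(\beta)=V\}$, with $\sum_n\lambda_n\nabla J_n(\beta)=0$. Since each $r_n$ is affine, every policy $\beta'$ satisfies

$$\sum_n\lambda_nJ_n(\beta')-V=\sum_n\lambda_n\|r_n(\beta')-r_n(\beta)\|^2\ge C^{-1}\|\bar x(\beta')-\bar x(\beta)\|^2.\tag{13}$$

From now on, $x^n$, $\bar x$ and $r_n$ refer to this minimizer.

**Step 3: the effect of conditioning.** Let $\mathbb E_S$ denote conditional expectation given the whole paths $(U,\xi^S)$. It acts by integrating out the other streams. Thus (6) reads $\beta^{S,n}=\mathbb E_{S\cup\{n\}}\beta^n$. Since $Z^n$ is a function of $(U,\xi^n)$, the policy $\beta^S$ is admissible and $x^n(\beta^S)=\mathbb E_{S\cup\{n\}}x^n$.

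The operators $\Pi_j=\mathbb E_{S\cup\{j\}}-\mathbb E_S$ are mutually orthogonal projections. They vanish for $j\in S$, annihilate functions of $U$, and satisfy $\mathbb E_{S\cup\{n\}}\Pi_j=0$ for $j\ne n$. Put $D_j=\Pi_jx^j$ and $\Delta^S_j=\Pi_j\bar x$. By (12) and orthogonality,

$$\|D_j\|,\ \|\Delta_j^S\|\le C\sqrt V,\qquad\sum_j\|\Delta_j^S\|^2\le\|\bar x-\mathbb E_S\bar x\|^2,$$

$$\bar x(\beta^S)=\mathbb E_S\bar x+\frac1N\sum_jD_j,\qquad\|\bar x(\beta^S)-\mathbb E_S\bar x\|^2\le\frac{CV}N.\tag{14}$$

It follows that

$$r_n(\beta^S)=\Big[\mathbb E_{S\cup\{n\}}r_n+\mathsf B\big(D_n/N-\Delta_n^S\big)\Big]+\frac1N\mathsf B\sum_{j\ne n}D_j.$$

The bracket is a function of $(U,\xi^{S\cup\{n\}})$, so it is orthogonal to the last term. Also $\|\mathbb E_{S\cup\{n\}}r_n\|\le\sqrt V$. Expanding the square gives, for all $S$ and $n$,

$$J_n(\beta^S)\le V+C\sqrt V\,\|\Delta_n^S\|+\frac{CV}N.\tag{15}$$

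With $S=\emptyset$ this gives $V_0\le CV$, which covers $k\le1$. If $N\le k$, take $S=[N]$. In the remaining case, put $\ell=\lfloor k/2\rfloor\ge1$.

**Step 4: first pass.** Let $S_0$ consist of the $\ell$ agents of largest weight, and let $\nu=\|\bar x-\mathbb E_{S_0}\bar x\|$. Then $\sum_{n\notin S_0}\lambda_n^2\le1/\ell$. By Cauchy–Schwarz, $\sum_n\lambda_n\|\Delta_n^{S_0}\|\le\nu/\sqrt\ell$. Inserting (15) into (13) gives

$$\|\bar x(\beta^{S_0})-\bar x\|^2\le C\big(\nu\sqrt{V/\ell}+V/N\big).$$

With (14) and $N\ge\ell$, this yields $\nu^2\le C(\nu\sqrt{V/\ell}+V/\ell)$. Hence $\nu^2\le CV/\ell$.

**Step 5: second pass.** Start from $S=S_0$. While some $n$ has $\|\Delta_n^S\|^2>\nu^2/\ell$, add it to $S$. Each addition lowers $\|\bar x-\mathbb E_S\bar x\|^2$ by exactly $\|\Delta_n^S\|^2$, so there are at most $\ell$ additions. At the end, $|S|\le k$ and

$$\max_n\|\Delta_n^S\|\le\nu/\sqrt\ell\le C\sqrt V/\ell.$$

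By (15), $\max_nJ_n(\beta^S)\le(1+C/\ell)V$. Since $\ell\ge(k+1)/4$, the claim follows. ∎

*Proof of Theorem 3(ii) and (iii).* We use the ensemble of Section 4, with $\theta=\bar\theta=0$. A failed agent pays at least $1$, so $V\ge p>0$.

Suppose an unreliable agent $n$ is not a reporter. The average $m'$ of the other $N-1$ predictions is then independent of $\xi^n$, and $Y^n-m=(1-1/N)(Y^n-m')$. Put $\kappa_N=\bar\kappa(1-1/N)^2$, and condition on $m'=z$. If $\xi^n=0$, the agent pays at least $1+\kappa_Nz^2$. If $\xi^n=1$, it pays at least

$$\min_y\{(1-y)^2+\kappa_N(y-z)^2\}=\frac{\kappa_N}{1+\kappa_N}(1-z)^2.$$

Therefore

$$J_n\ge p+\min_z\Big\{p\kappa_Nz^2+(1-p)\frac{\kappa_N}{1+\kappa_N}(1-z)^2\Big\}.\tag{16}$$

**Part (ii).** Take $K=k+1$, $p=1/2$ and $\bar\kappa=1$. Any $k$ reporters omit an unreliable agent, and the right side of (16) tends to $2/3$. So $\liminf_NV_k\ge2/3$.

For a centralized policy, let $\hat p$ be the fraction of the unreliable agents that have failed, and put $z=(1-\hat p)/(1+\hat p)$. Let the reliable agents predict $z$, and let the working unreliable agents predict $(1+z)/2$. Then $|m-z|\le K/N$, and each ridge penalty is at most $N^{-2}$. Up to an error $O(K/N)$, the average realized cost of the unreliable agents is

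$$\hat p(1+z^2)+\tfrac12(1-\hat p)(1-z)^2=\frac{2\hat p}{1+\hat p}=:\psi(\hat p).$$

Up to the same error, each reliable agent pays $(1-z)^2=\psi(\hat p)^2\le\psi(\hat p)$. The unreliable agents have equal expected costs by symmetry. Since $\psi''\le-1/2$ on $[0,1]$ and $\operatorname{Var}\hat p=1/(4K)$,

$$\limsup_NV\le\mathbb E\,\psi(\hat p)\le\frac23-\frac1{16K}.$$

Thus $\liminf_NV_k/V\ge1+\frac3{32K}>1+\frac1{12K}$.

**Part (iii).** Take $K=1$ and $p=1/\bar\kappa$. If every agent predicts $\xi^1$, each has expected cost at most $p+N^{-2}$. On the other hand, the limit of the right side of (16) is at least

$$p+\min_z\big\{z^2+\tfrac13(1-z)^2\big\}=p+\tfrac14.$$

Hence $\liminf_NV_0/V\ge1+\bar\kappa/4$. ∎
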